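# Understanding Hard Labels in Gradual Domain Adaptation: Effective Path Length and Sharp Error Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual self-training carries a classifier along $T$ unlabeled domains at average Wasserstein spacing $\Delta$. Wang, Li and Zhao (2022) bound its error by the path length $T\Delta$ when the pseudo-labels are soft. For the hard pseudo-labels used in practice, the known distribution-free guarantee is the $e^{O(T)}$ bound of Kumar, Ma and Liang (2020). We determine what replaces the path length when labels are hard. For convex Lipschitz classes containing a bounded large-margin separator of each domain, it is the *effective length* $T^{1+\kappa}\Delta$, with $\kappa=1$ for the hinge loss and $\kappa=1/(2q)$ for its $q$-th power, $q>1$. Under $W_p$ shifts with $q\le p<\infty$, the worst-case error of an initially perfect classifier is the $p$-th power of this length, up to constants. Under $W_\infty$ shifts, the source error is amplified by a stretched exponential: up to polynomial factors, $\exp\Theta(T\Delta^{1/2})$ for the hinge loss and $\exp\Theta(T\Delta^{4/5})$ for the squared hinge loss. The lower bounds hold on Wasserstein geodesics with infinite data. Subdividing a fixed path therefore has a cost that no sample size removes.

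## 1 Introduction

A classifier trained on one distribution often fails on a distant one. Gradual domain adaptation (GDA) bridges the two with a sequence of unlabeled domains. Its standard algorithm, *gradual self-training*, labels each new domain with the current classifier and refits the classifier to those labels.

Kumar et al. (2020) showed that this multiplies the source error by at most $e^{O(T)}$. Their bound stays exponential however small the steps are. Wang et al. (2022) obtained the additive bound $\varepsilon_0+O(T\Delta+T/\sqrt n)+\widetilde O(1/\sqrt{nT})$, where $\varepsilon_0$ is the source loss and $n$ is the sample size per domain. With infinite data it depends on the path only through its length $L=T\Delta$, which led them to recommend Wasserstein geodesics.

The two results concern different updates. Kumar et al. fit the *signs* of the previous scores. Wang et al. fit the scores themselves and regard hard labeling as a minor change of the loss. Their proof uses that the refitted model agrees with the old one on the sample. Hard labels break this agreement, and this is what makes the model adapt. We therefore ask:

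> *When pseudo-labels are hard, does the length of the path still control the error? If not, what quantity does, and what does it cost to subdivide a fixed path more finely?*

We answer with matching upper and lower bounds. The table gives the worst case with infinite data and lengths measured in margins. Errors are capped at one.

| Loss | Order of the error under $W_p$, $q\le p<\infty$ | Amplification of $\varepsilon_0$ under $W_\infty$ |
|---|---|---|
| hinge, $q=1$ | $T\varepsilon_0+(TL)^p$ | $\exp\Theta(\log T+T^{1/2}L^{1/2})$ |
| squared hinge, $q=2$ | $\sqrt T\varepsilon_0+(T^{1/4}L)^p$ | $\exp\Theta(\log T+T^{1/5}L^{4/5})$ |
| $q$-th power, $q>1$ | $\sqrt T\varepsilon_0+(T^{1/(2q)}L)^p$ | $\exp\Theta(\log T+T^{\frac1{2q+1}}L^{\frac{2q}{2q+1}})$ |

On a fixed path, the growth is thus subexponential in $T$. It is also unbounded: an arbitrarily short geodesic can take a perfect classifier to constant error.

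The upper bounds rest on two uses of convexity. A shift can be repaired at a cost charged only to misclassified points, and every change of pseudo-labels must be paid for by the training loss. The lower bounds construct a moving front of wrong labels that makes both estimates tight at once.

## 2 Related Work

**Self-Training.** Self-training provably improves a classifier under expansion or mixture assumptions (Wei et al., 2021; Frei et al., 2022). Wu et al. (2026) find an optimal number of rounds in overparameterized regression, where the harm comes from finite samples. The effect studied here occurs at the population level.

**Gradual Domain Adaptation.** The closest work is Kumar et al. (2020). For the ramp loss they prove the exponential bound, an exponential lower bound, and a bound $(T+1)\varepsilon_0$ in the absence of shift. They also observe that soft labels need not move the model. He et al. (2024) extend the analysis of Wang et al. and generate domains along geodesics. Later methods generate paths by flows (Chen et al., 2026; Huang et al., 2026). Saberi et al. (2024) control error propagation with a different, distributionally robust algorithm on a known family of distributions. We know of no earlier sharp bound for hard-label self-training in terms of both $T$ and $\Delta$.

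**Energy Methods.** That self-training decreases an unlabeled loss is well known, and it underlies the no-shift bound of Kumar et al. Converting such a decrease into square-root growth in time is an idea from variational schemes for curvature flow (Almgren et al., 1993; Luckhaus and Sturzenhecker, 1995). We borrow this idea but use none of their theorems.

## 3 Preliminaries

**Notation.** We write $u_+=\max(u,0)$ and set $\operatorname{sign}(0)=1$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $p$ and $q$ and may change from line to line.

### 3.1 Problem Setup

**Domains.** The domains $\mu_0,\dots,\mu_T$ are distributions on $\mathbb R^d\times\{\pm1\}$. For $p\in[1,\infty]$, let $W_p$ be the Wasserstein distance for the metric $\|x-x'\|_2+|y-y'|$. Put
$$\Delta_t=W_p(\mu_{t-1},\mu_t),\qquad \Delta=\frac1T\sum_{t=1}^T\Delta_t .$$

**Classifier and Loss.** Unless stated otherwise, the loss is $\ell(u)=(1-u)_+^q$ with $1\le q<\infty$ and $q\le p$. We start from a given $h_0\in\mathcal H$ and write
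$$\varepsilon_0=\mathbb E_{\mu_0}\ell(yh_0(x)),\qquad \operatorname{err}_t(h)=\mu_t(\operatorname{sign}h(x)\ne y).$$

**Assumption 1 (Convex Lipschitz Class).** The class $\mathcal H$ is a convex set of $R$-Lipschitz functions, with $R\ge1$.

Examples include norm-bounded linear models and convex ensembles of Lipschitz networks.

**Assumption 2 (Bounded Separator).** There are $M\ge2$ and $\alpha\ge0$ such that each domain has some $h_t^*\in\mathcal H$ with $|h_t^*|\le M$ almost surely under $\mu_t$ and $\mu_t(yh_t^*(x)<2)\le\alpha$.

The separator has margin 2, while the loss asks only for margin 1. It may change arbitrarily from one domain to the next.

**Assumption 3 (Small Steps).** If $p=\infty$, then $MR\Delta_t\le1$ for all $t$.

**Definition 1 (Effective Length).** Let $\nu=1$ if $q=1$, and $\nu=1/2$ if $q>1$. Set
$$\kappa=\frac\nu q,\qquad \beta=\frac1{1+\kappa},\qquad \Lambda=MR\,T^{1+\kappa}\Delta .$$

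### 3.2 Gradual Self-Training

The hard pseudo-label loss in domain $t$ is
$$Q_t(h)=\mathbb E_{\mu_t}\,\ell\big(\operatorname{sign}(h_{t-1}(x))\,h(x)\big).$$
We analyze any sequence $h_1,\dots,h_T\in\mathcal H$ with
$$Q_t(h_t)\le\inf_{h\in\mathcal H}Q_t(h)+\xi. \tag{1}$$
Exact training with infinite data is the case $\xi=0$.

**Remarks on Finite Samples.** Suppose that all of $\mathcal H$ is bounded by $M$ and has Rademacher complexity at most $B/\sqrt n$. Apply the standard Rademacher bound (Bartlett and Mendelson, 2002) conditionally on $h_{t-1}$. With probability $1-\zeta$, empirical risk minimization on $n$ fresh points per domain then satisfies (1) for all $t$, with $\xi=CM^q\big(B+\sqrt{\log(2T/\zeta)}\big)/\sqrt n$.

## 4 Theoretical Analyses

We first study one pair of consecutive domains, then the whole path, and finally the matching examples. Proofs are in Appendix A.

### 4.1 Margin Repair over Distribution Shift

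Fix $t$ and couple $(X,Y)\sim\mu_{t-1}$ and $(X',Y')\sim\mu_t$ optimally. Define the new pseudo-label and the old margin deficit by
$$s=\operatorname{sign}h_{t-1}(X'),\qquad r=(1-|h_{t-1}(X)|)_+ .$$
A shift may push all the data into the margin. Mixing in a little of $h_t^*$ restores the margin wherever the pseudo-label is right.

**Lemma 1 (Margin Repair).** *Let $b>\alpha+\operatorname{err}_t(h_{t-1})$. There are $\bar h\in\mathcal H$ and a random variable $Z\ge0$ with*
$$(1-s\bar h(X'))_+\le r+Z,\qquad \|Z\|_q\le3MR\Delta_t\,b^{1/q-1/p}.$$

### 4.2 An Energy View of Self-Training

We next bound how far refitting can move the classifier. For $u,v\ge0$, let
$$J(u,v)=u^q+v^q-2\Big(\frac{u+v}2\Big)^q\ge0 .$$

**Lemma 2 (Movement versus Dissipation).** *For all $k\ge1$ and $u,v\ge0$,*
$$|u^q-v^q|\le k^\nu J(u,v)+Ck^{\nu-1}(u^q+v^q).$$

We measure errors with a symmetrized loss: $\phi(u)=\ell(u)$ for $u\ge0$, and $\phi(u)=2-\ell(-u)$ for $u<0$. For a time scale $k\ge1$, define
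$$U_t=\mathbb E_{\mu_t}\ell(|h_t(x)|),\qquad \Psi_t=\alpha+\mathbb E_{\mu_t}\phi(yh_t(x))+k^\nu U_t .$$
The last term accounts for the errors that the unlabeled loss $U_t$ can cause in the next $k$ rounds.

**Proposition 1 (Stability of Hard-Label Self-Training).** *Let $\gamma_t=3MRk^\kappa\Delta_t$. Under Assumptions 1–3,*
$$\Psi_t\le\Big(1+\frac Ck\Big)\Psi_{t-1}+C\gamma_t\big(\Psi_{t-1}^{1/p}+\gamma_t\big)^{p-1}+Ck^\nu\xi\qquad(p<\infty),$$
$$\Psi_t\le e^{C/k+C\gamma_t}\,\Psi_{t-1}+Ck^\nu\xi\qquad(p=\infty).$$

### 4.3 Generalization Bound for Hard-Label Self-Training

Optimizing the time scale gives the main upper bound.

**Theorem 1 (Effective Length Bound).** *Let $\mathcal E=\alpha+T^\nu(\varepsilon_0+T\xi)$. Under Assumptions 1–3,*
$$\operatorname{err}_T(h_T)\le C(\mathcal E+\Lambda^p)\qquad(q\le p<\infty), \tag{2}$$
$$\operatorname{err}_T(h_T)\le C\mathcal E\,e^{C\Lambda^\beta}=C\mathcal E\exp\big(CT(MR\Delta)^\beta\big)\qquad(p=\infty). \tag{3}$$

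**Remark.** Here is the intuition for $\beta$, with $MR\asymp1$. In $k$ steps, a misclassified mass $m$ is pushed $k\Delta$ into the margin, which stores a loss $(k\Delta)^qm$. A stored loss $U$ can flip a mass $k^\nu U$ in $k$ steps. The error therefore doubles when $k^\nu(k\Delta)^q\approx1$, that is, every $\Delta^{-\beta}$ steps.

**Comparison with Kumar et al. (2020).** Like their bound, (3) tends to zero with $\mathcal E$ on paths of any length, including paths on which the source classifier fails completely. On a fixed path, (3) reduces the exponent from $T$ to $T^{1/2}$ for the hinge loss, and to $T^{1/5}$ for the squared hinge loss. It also covers nonlinear classes, and each update is a convex problem. The price is Assumption 2, which is stronger than their separation assumption. Their negative examples are stated without it.

The same method applies to the cross-entropy loss used in the experiments of Wang et al.

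**Proposition 2 (Cross-Entropy).** *Let $\ell(u)=\log_2(1+e^{-u})$. Under Assumption 1 alone, for every $p\ge1$,*
$$\operatorname{err}_T(h_T)\le C\sqrt T\,(\varepsilon_0+RT\Delta+T\xi).$$
*If $p=\infty$ and all $\Delta_t<2$, then also $\operatorname{err}_T(h_T)\le C\sqrt T\,e^{RT\Delta}(\varepsilon_0+T\xi)$. The factor $\sqrt T$ on $\varepsilon_0$ is necessary, even when $\Delta=\xi=0$.*

### 4.4 Matching Lower Bounds on Geodesics

**Theorem 2 (Sharpness).** *Let $T\ge1$, $\varepsilon>0$ and $0<\Delta\le1/2$. Each statement below holds for some instance in $\mathbb R^2$ with $R=1$, $M=2$ and $\alpha=\xi=0$. In each instance, the domains are equally spaced on a $W_p$ geodesic and every update has a unique minimizer.*

*(a) There is no shift, $\varepsilon_0\le\varepsilon$, and $\operatorname{err}_T(h_T)\ge c\min\{1,T^\nu\varepsilon\}$.*

*(b) For $p<\infty$: the steps are at most $\Delta$, $\varepsilon_0=0$, and $\operatorname{err}_T(h_T)\ge c\min\{1,(T^{1+\kappa}\Delta)^p\}$.*

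*(c) For $p=\infty$: each step is a translation by the same vector of length $\Delta$, $\varepsilon_0\le\varepsilon$, and $\operatorname{err}_T(h_T)\ge c\min\{1,\varepsilon\exp(cT\Delta^\beta)\}$.*

**Comparison with Wang et al. (2022).** Take $p=q=1$ and $\Delta=T^{-2}$ in (b). A classifier with zero source loss reaches constant error along a geodesic of length at most $1/T$. The class is the convex hull of $T+2$ bounded functions, so its Rademacher complexity is $O(\sqrt{\log T/n})$. Rescaling the inputs into the unit ball leaves $R\Delta$ unchanged. Their additive bound therefore does not extend to hard labels.

The stretched exponential also occurs for ordinary linear models.

**Proposition 3 (Linear Models).** *Let $q>1$, $p=\infty$, $T\ge1$ and $0<\Delta\le1/2$. For every sufficiently small $\varepsilon$ there is a finite-dimensional instance with $\mathcal H=\{x\mapsto w^\top x:\|w\|_2\le1\}$, $M=2$, $\alpha=\xi=0$, steps at most $\Delta$ and $\varepsilon_0\le\varepsilon$, on which every run has $\operatorname{err}_T(h_T)\ge c\,\varepsilon\exp(cT\Delta^\beta)$.*

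Without convexity, exponential growth returns on arbitrarily short paths.

**Example 1 (A Nonconvex Class).** Place positive points $0,\dots,T$ far apart, with masses $m_0=\omega$ and $m_t=2^{t-1}\omega$. The remaining mass is a distant negative point that moves along a line by $\Delta\le1/2$ per step. Let $g_\tau$ equal $-1$ on the points $i\le\tau$ and $+1$ on the other positive points. On the negative point in domain $t$, give it margin $1-\min(1/2,\Delta|t-\tau|)$. Let $g_*$ have margin 2 everywhere, and take $\mathcal H=\{g_0,\dots,g_T,g_*\}$ and $h_0=g_0$.

If $h_{t-1}=g_{t-1}$, then $Q_t(g_t)=2^qm_t$ and $Q_t(g_*)=3^qm_t$. For small $\omega$, every other hypothesis has loss at least $\Delta^q/2$. Hence $h_t=g_t$, and $\operatorname{err}_T(h_T)=2^{T-q}\varepsilon_0$.

### 4.5 Optimal Subdivision of a Path

Let $\mathsf E(\varepsilon)$ be the supremum of the target error over instances with $R=1$, $M=2$, $\alpha=\xi=0$, $\varepsilon_0\le\varepsilon$, and $T$ steps of size at most $L/T\le1/2$. Theorems 1 and 2 give
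$$\mathsf E(\varepsilon)\asymp\min\{1,\;T^\nu\varepsilon+(T^\kappa L)^p\}\qquad(q\le p<\infty),$$
$$c\max\{T^\nu,\,e^{cT^{1-\beta}L^\beta}\}\le\sup_{\varepsilon>0}\frac{\mathsf E(\varepsilon)}\varepsilon\le CT^\nu e^{CT^{1-\beta}L^\beta}\qquad(p=\infty).$$

Under $W_\infty$, the coarsest admissible subdivision $T\asymp L$ is thus optimal in the worst case, up to constants in the exponent. Using $j$ times as many domains multiplies the stretched exponent by $j^{1-\beta}$. For the squared hinge loss, a 32-fold refinement doubles it.

For finite $p$, Markov's inequality gives $\operatorname{err}_T(h_0)\le2^q\varepsilon_0+(2L)^p$ for the unadapted classifier. In the worst case, self-training multiplies the shift term by a factor of order $T^{\kappa p}$. A short $W_p$ path alone is therefore no guarantee that adaptation is safe.

## 5 Conclusion and Discussion

With hard labels, the role of the path length $T\Delta$ is taken by $T^{1+\kappa}\Delta$, where the exponent depends on the loss. The resulting growth is subexponential in $T$ on a fixed path, and it is attained on geodesics.

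These are worst-case results, and we report no experiments. The supports in our lower bounds grow with $T$, so better bounds may hold when the dimension and the data radius in margins are fixed. We do not claim sharpness in $M$, $\alpha$ or $n$, or for the shift terms of Proposition 2. The range $p<q$ remains open.

## A Proof

In A.1 and A.3, let $D=R(\|X'-X\|_2+|Y'-Y|)$ and $\delta=\|D\|_p=R\Delta_t$.

### A.1 Proof of Lemma 1 (Margin Repair)

If $\delta=0$, take $\bar h=h_{t-1}$ and $Z=0$. Otherwise let $\sigma=\delta b^{-1/p}$ and $E=\{sh_t^*(X')<2\}$. Then $\Pr(E)\le b$, and
$$1-sh_{t-1}(X')\le r+D,\qquad 1-sh_t^*(X')\le-1+(M+2)\mathbf 1_E .$$
Put $Z=(D-\sigma)_++(M+2)\sigma\mathbf 1_E$. Take $\bar h=(1-\sigma)h_{t-1}+\sigma h_t^*$ if $\sigma\le1$, and $\bar h=h_t^*$ otherwise. In both cases $1-s\bar h(X')\le r+Z$.

For $p=\infty$ we have $(D-\sigma)_+=0$. For $q\le p<\infty$,
$$\mathbb E(D-\sigma)_+^q\le\sigma^{q-p}\delta^p=\sigma^qb .$$
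Hence $\|Z\|_q\le(M+3)\sigma b^{1/q}\le3M\delta b^{1/q-1/p}$. ∎

### A.2 Proof of Lemma 2 (Movement versus Dissipation)

For $q=1$, use $|u-v|\le u+v$.

For $q>1$, homogeneity and symmetry let us take $u=1+x$ and $v=1-x$ with $x\in[0,1]$. As a function of $x$, $J$ satisfies $J(0)=J'(0)=0$ and $J''\ge q(q-1)/2$. Thus $J\ge q(q-1)x^2/4$, and
$$|u^q-v^q|\le q2^qx\le\sqrt k\,J+C/\sqrt k .$$
The claim follows since $u^q+v^q\ge2$. ∎

### A.3 Proof of Proposition 1 (Stability)

The function $\phi$ is nonincreasing and $q$-Lipschitz, with values in $[0,2]$. By its definition and the convexity of $\ell$,
$$\phi(u)+\phi(-u)=2,\qquad \mathbf 1\{u\le0\}\le\phi(u)\le\ell(u),\qquad|\phi(u)-\phi(v)|\le|\ell(u)-\ell(v)|. \tag{4}$$
Write $K=k^\nu$, $a=h_{t-1}(X)$, $a'=h_t(X')$ and $\pi=\Pr(D>1/2)$. For finite $p$ we have $\pi\le(2\delta)^p\le\gamma_t^p$. For $p=\infty$, Assumption 3 gives $\pi=0$.

**Step 1: the shift.** If $D\le1/2$, then $Y'=Y$. If also $Ya>1/2$, then $s=Y'$. Since $\phi\ge2^{-q}$ on $(-\infty,1/2]$,
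$$\alpha+\operatorname{err}_t(h_{t-1})\le2^q\Psi_{t-1}+\pi .$$
Apply Lemma 1 with any $b>2^q\Psi_{t-1}+\pi$, and put $\bar r=r+Z$ and $V=\mathbb E\bar r^q$. We have $\mathbb Er^q=U_{t-1}$ and $KU_{t-1}\le b$. For $v\ge0$, the map $u\mapsto(u+v)^q-u^q$ is nondecreasing. Minkowski's inequality therefore gives
$$0\le K(V-U_{t-1})\le\Gamma:=b\big[(1+\gamma_tb^{-1/p})^q-1\big]. \tag{5}$$

**Step 2: the refit.** Let $r'=(1-sa')_+$, so that $U_t\le\mathbb Er'^q=Q_t(h_t)$. Comparing $h_t$ with $\bar h$ and with $(h_t+\bar h)/2$ in (1) gives
$$\mathbb Er'^q\le V+\xi,\qquad \mathbb Er'^q\le\mathbb E\Big(\frac{r'+\bar r}2\Big)^q+\xi .$$
The second inequality implies $\mathbb EJ(r',\bar r)\le V-U_t+2\xi$. By Lemma 2,
$$\mathbb E|r'^q-\bar r^q|\le K(V-U_t)+C\frac KkV+CK\xi. \tag{6}$$

**Step 3: the true labels.** We claim that
$$\phi(Y'a')-\phi(Ya)\le|r'^q-r^q|+2qD\,\mathbf 1\{|a|\le\tfrac12\}+2\cdot\mathbf 1\{D>\tfrac12\}. \tag{7}$$
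This is clear if $D>1/2$. Otherwise $Y'=Y$, and by (4) the left side is at most
$$|\phi(sa')-\phi(sa)|\le|r'^q-r^q|+|\phi(|a|)-\phi(sa)| .$$
The last term vanishes unless $sa<0$. In that case $|a|\le D\le1/2$, and the term is at most $2qD$. This proves (7).

We also have $|r'^q-r^q|\le|r'^q-\bar r^q|+\bar r^q-r^q$. Since $\Pr(|a|\le1/2)\le2^qU_{t-1}\le b$, the Hölder and Bernoulli inequalities give
$$\mathbb E\big[D\,\mathbf 1\{|a|\le\tfrac12\}\big]\le\delta b^{1-1/p}\le\Gamma .$$

**Step 4: summing.** Take expectations in (7), add $K(U_t-U_{t-1})$, and use (5) and (6). The terms in $U_t$ cancel, and $KV\le\Psi_{t-1}+\Gamma$. We obtain
$$\Psi_t\le(1+C/k)\Psi_{t-1}+C\Gamma+2\pi+CK\xi .$$

For $p=\infty$, let $b\downarrow2^q\Psi_{t-1}$ and use $1+C((1+\gamma_t)^q-1)\le e^{Cq\gamma_t}$, which holds for $C\ge1$.

For $q\le p<\infty$,
$$\Gamma\le(b^{1/p}+\gamma_t)^p-b\le p\gamma_t(b^{1/p}+\gamma_t)^{p-1}.$$
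Let $b\downarrow2^q\Psi_{t-1}+\pi$ and use $\pi\le\gamma_t^p$. ∎

### A.4 Proof of Theorem 1 (Effective Length Bound)

By (4), $\operatorname{err}_T(h_T)\le\Psi_T$ and $\Psi_0\le\alpha+2k^\nu\varepsilon_0$.

For finite $p$, take $k=T$, so that $\sum_t\gamma_t=3\Lambda$. Let $\Psi^*=\max_t\Psi_t$, which is finite. Unrolling Proposition 1 and applying Young's inequality,
$$\Psi^*\le C\mathcal E+C\Lambda\big((\Psi^*)^{1/p}+\Lambda\big)^{p-1}\le C\mathcal E+\tfrac12\Psi^*+C\Lambda^p .$$
This proves (2).

For $p=\infty$, take $k=\min\{T,(MR\Delta)^{-\beta}\}\ge1$. Unrolling gives
$$\Psi_T\le C\mathcal E\exp\big(CT/k+Ck^\kappa MRT\Delta\big).$$
Here $T/k=\max\{1,\Lambda^\beta\}$. Also $k^\kappa MRT\Delta\le\Lambda^\beta$, because $1-\kappa\beta=\beta$. This proves (3). ∎

### A.5 Proof of Proposition 2 (Cross-Entropy)

Define $\phi$ from $\ell$ as before. Then (4) still holds, both functions are 2-Lipschitz, $|\ell'|\le\ell$, and $|\phi'|\le\phi$.

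**A pointwise bound.** For $u\in\mathbb R$ and $v\ge0$, let
$$\tilde J=\ell(u)+\ell(v)-2\ell\Big(\frac{u+v}2\Big)=\int_{\min(u,v)}^{\max(u,v)}\ell''(x)\operatorname{dist}(x,\{u,v\})\,dx .$$
If $|u-v|\le1$, then $\ell$, $|\ell'|$ and $\ell''$ are all of order $e^{-v}$ on this interval. Hence $|\phi(u)-\phi(v)|\le C(\ell(v)\tilde J)^{1/2}$. Otherwise the interval contains $[m,m+1]$, where $m=\max\{-1,\min(u,v)\}$. Hence $|\phi(u)-\phi(v)|\le Ce^{-m}\le C\tilde J$. With $K$ a large constant multiple of $\sqrt T$, both cases give
$$|\phi(u)-\phi(v)|\le K\tilde J+(K/T)\,\ell(v).$$

**Upper bounds.** Apply this under $\mu_t$ with $u=\operatorname{sign}(h_{t-1})h_t$ and $v=|h_{t-1}|$. Comparing $h_t$ with $(h_t+h_{t-1})/2$ in (1) gives $\mathbb E\tilde J\le Q_t(h_{t-1})-Q_t(h_t)+2\xi$. Thus the functional $\Psi_t(h)=\mathbb E_{\mu_t}[\phi(yh)+K\ell(|h|)]$ satisfies
$$\Psi_t(h_t)\le(1+1/T)\Psi_t(h_{t-1})+2K\xi .$$
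Lipschitz continuity and $0\le\phi\le2$ give $\Psi_t(h)\le\Psi_{t-1}(h)+CKR\Delta_t$. If $p=\infty$ and $\Delta_t<2$, the coupling preserves labels, and the derivative bounds give $\Psi_t(h)\le e^{R\Delta_t}\Psi_{t-1}(h)$. Unrolling proves both bounds.

**Sharpness.** Let $\lambda=T^{-1/2}$ with $T$ large. In every domain, let $x$ have density proportional to $e^{-\lambda x}$ on $[-1/\lambda,1/\lambda]$, and let $y=\operatorname{sign}x$. Take $\mathcal H=\{x-b:0\le b\le1/\lambda\}$ and $b_0=0$. Then $\varepsilon_0=O(\lambda)$.

For $0\le\eta\le1$, the derivative of $Q_t$ at $b=b_{t-1}+\eta$ is, up to a positive factor, at most
$$\int_0^\infty|\ell'(u-\eta)|\,du-\int_0^{1/\lambda}(1+\lambda u)|\ell'(u+\eta)|\,du\le C\eta+2e^{-1/\lambda}-c\lambda .$$
This is negative for $\eta=c'\lambda$ with $c'$ small. By convexity, $b_t\ge\min\{1/\lambda,\,b_{t-1}+c'\lambda\}$. Hence $b_T\ge c'/\lambda$, and the target error is bounded below by a positive constant. ∎

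### A.6 Proof of Theorem 2 (Sharpness)

**The profile.** Call $k$ *admissible* if it is the fourth power of an integer and exceeds a sufficiently large constant. For such $k$ we define a nondecreasing function $\psi:\mathbb Z\to[-1,1]$.

- For $q>1$, let $N=\sqrt k$. Choose an integer $N'$ with $\theta:=1-(N'+\frac12)/N\in[N^{-1/q},2N^{-1/q}]$. Then $\theta\le1/4$ and $N/2\le N'<N$. Let $\psi(j)$ be $(j-\frac12)/N$ clipped to $[-1+\theta,1]$.
- For $q=1$, let $N=1$ and $\theta=0$. Let $\psi(j)$ equal $-1$, $-\eta$, $1$ for $j<0$, $j=0$, $j>0$ respectively. The small number $\eta\in(0,1/2)$ is chosen last.

**The domains.** Let $I\supseteq[-N,T+N]$ be a finite interval of integers. Cell $i\in I$ has label $+1$, mass $m_i>0$ and speed $v_i\in[0,2]$. The speeds are nonincreasing in $i$, and $\sum_im_i\le1/2$. In domain $t$, cell $i$ is the point $(3Ti,v_it)$.

The remaining mass is a distant negative point. It moves with the cells in part (c) and is otherwise at rest. For each atom of one domain, the nearest atom of any other domain is its own copy. So the identity coupling is optimal, and the path is a constant-speed geodesic.

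**The class.** Write $h(i,t)$ for the score of cell $i$ in domain $t$. For $0\le\tau\le T$, set
$$g_\tau(i,t)=\max\big\{\psi(i-\tau),\;-1+\theta+\min(\tfrac14,v_i|t-\tau|)\big\},\qquad g_*(i,t)=2 .$$
All these functions equal $-2$ on the negative point. They are 1-Lipschitz on the union of the supports, so they extend to 1-Lipschitz functions $\mathbb R^2\to[-2,2]$. Let $\mathcal H$ be their convex hull and let $h_0=g_0$. Assumption 2 holds with $h_t^*=g_*$.

Note that $g_t(i,t)=\psi(i-t)$, and that $g_\tau(i,t)<0$ exactly when $i\le\tau$. If $h_t=g_t$ for all $t$, then
$$\varepsilon_0\le2^q\sum_{i\le N}m_i,\qquad \operatorname{err}_T(h_T)=\sum_{i\le T}m_i. \tag{8}$$

To find when this happens, define
$$\chi(j)=\begin{cases}-(1+\psi(j))^{q-1},&j<0,\\ (1-\psi(j))^{q-1},&j\ge0\end{cases}\qquad(q>1).$$
For $q=1$, let $\chi(j)$ equal $-1,1,0$ for $j<0$, $j=0$, $j>0$ respectively. Put
$$S_t=\sum_{i<t-N}m_i>0,\qquad\text{and for }q>1,\quad F_t=\sum_{j=-N'}^Nm_{t+j}\chi(j).$$

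**Lemma 3 (The Front Advances).** *If $h_{t-1}=g_{t-1}$, then $g_t$ is the unique minimizer of $Q_t$, provided that*
$$|F_t|\le\theta^{q-1}S_t\min\{\tfrac18,Nv_t\}\quad(q>1),\qquad m_t-m_{t-1}<S_t\min\{\tfrac14,v_t\}\quad(q=1). \tag{9}$$

*Proof.* The pseudo-label of cell $i$ is positive exactly when $i\ge t$. Let $f_i=m_i\chi(i-t)$, and for $h\in\mathcal H$ let $e_i=h(i,t)-\psi(i-t)$. The subgradient inequality gives
$$Q_t(h)\ge Q_t(g_t)-q\sum_if_ie_i .$$
By linearity, it suffices to show $\sum_if_ie_i<0$ for each generator $h\ne g_t$.

*Case $q>1$.* Call $[t-N',t+N]$ the front. To its right, $f_i=0$. To its left, $f_i=-\theta^{q-1}m_i$.

On the front, $\psi(i-t)$ has increments exactly $1/N$, while each generator has increments at most $1/N$. So $e_i$ is nonincreasing there. Also on the front, $f_i<0$ for $i<t$ and $f_i>0$ for $i\ge t$. Therefore
$$\sum_{\text{front}}f_ie_i\le e_tF_t, \tag{10}$$
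with strict inequality unless $e$ is constant on the front.

Take $h=g_\tau$ with $\tau\ne t$. If $\tau<t$, then $e_t\ge1/N>e_{t+N}$. If $\tau>t$, then $e_t<0\le e_{t-N'}$. So (10) is strict. Moreover $|e_t|\le\min\{2,|t-\tau|/N\}$, and to the left of the front $e_i\ge\min\{1/4,v_t|t-\tau|\}$. By (9),
$$\sum_if_ie_i<|F_t|\min\Big\{2,\frac{|t-\tau|}N\Big\}-\theta^{q-1}S_t\min\Big\{\frac14,v_t|t-\tau|\Big\}\le0 .$$
For $h=g_*$, (10) gives $\sum_if_ie_i\le3|F_t|-2\theta^{q-1}S_t<0$.

*Case $q=1$.* Here $\sum_if_ie_i=m_te_t-\sum_{i<t}m_ie_i$, and $e_i\ge0$ for $i<t$.

- For $g_\tau$ with $\tau>t$, we have $e_t<0$, so the sum is negative.
- For $g_\tau$ with $\tau<t$, the sum is at most $(1+\eta)m_t-(1-\eta)m_{t-1}-S_t\min\{1/4,v_t\}$. By (9), this is negative for small $\eta$.
- For $g_*$, the sum is at most $3(m_t-m_{t-1}-S_t)<0$. ∎

**Lemma 4 (Sufficient Speed).** *Suppose that, for some $z\in[k^{3/4},4k]$,*
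$$|m_{t+j}-m_t|\le C_0|j|\,m_t/z\quad(|j|\le N),\qquad S_t\ge zm_t/C_0 .$$
*Then (9) holds whenever $k\ge k_0$ and $v_t\ge C_1k^{1-\kappa}/z^2$, where $k_0$ and $C_1$ depend only on $q$ and $C_0$.*

*Proof.* For $q=1$, use $(m_t-m_{t-1})/S_t\le C_0^2/z^2$.

For $q>1$, we have $\chi(1-j)=-\chi(j)$ for $2\le j\le N'+1$. The terms with $j\ge N'+2$ sum to at most $N\theta^q\le2^q$. Hence
$$1\le\sum_{j=-N'}^N\chi(j)=\chi(0)+\chi(1)+\sum_{j=N'+2}^N\chi(j)\le C. \tag{11}$$
Since $|\chi|\le2^q$, it follows that $|F_t|\le Cm_t(1+N^2/z)\le Cm_tk/z$. Also $\theta^{q-1}\ge k^{\kappa-1/2}$. Thus
$$\frac{|F_t|}{\theta^{q-1}S_t}\le\frac{Ck^{3/2-\kappa}}{z^2}.$$
The right side is at most $Ck^{-\kappa}\le1/8$ for large $k$. It is at most $Nv_t$ for large $C_1$. ∎

We now choose the masses, each time up to a common factor $\omega$. Condition (9) does not depend on $\omega$.

**Part (a).** Let $k$ be the least admissible integer with $k\ge T$, so that $k\asymp T$. Take $I=[-N,T+N]$, $v_i=0$ and $m_i=\omega e^{-\lambda i}$.

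For $q=1$, the choice $\lambda=1/k$ satisfies (9). For $q>1$, we have $F_t=m_tF(\lambda)$, where $F(\lambda)=\sum_{j=-N'}^N\chi(j)e^{-\lambda j}$. By (11), $F(0)\in[1,C]$. Since $j\chi(j)\ge0$, for $\lambda\ge0$ we have
$$F'(\lambda)\le-\sum_{j=-N'}^{-1}j\chi(j)\le-cN^2 .$$
So $F$ has a root $\lambda\in(0,C/k]$, and this root satisfies (9).

In both cases all masses are of order $\omega$. By (8), $\varepsilon_0\le CN\omega$ and $\operatorname{err}_T(h_T)\asymp k\omega$. Since $k/N=k^\nu$, we get $\operatorname{err}_T(h_T)\ge cT^\nu\varepsilon_0$.

**Part (b).** Choose $k$ as in (a). Let $A=k^{3/4}$, $I=[-2A,T+N]$ and $z_i=i+3A$. Set
$$m_i=\omega z_i^{8p-1},\qquad v_i=\begin{cases}2,&i\le N,\\ C_1k^{1-\kappa}/z_i^2,&i>N.\end{cases}$$
For large $k$, the speeds are nonincreasing and at most 2. For $1\le t\le T$, we have $z_t\in[3A,4k]$ and $N\le z_t/3$. The sum $S_t$ includes every cell with $z_i\in[z_t/3,z_t/2]$. So Lemma 4 applies with $z=z_t$ and with $C_0$ depending only on $p$.

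Before extending $g_0$ to the plane, redefine $g_0(i,0)=1$ for all cells. This changes only cells $i\le N$, whose speed is 2, so $g_0$ remains 1-Lipschitz. Scores in later domains are unaffected, and now $\varepsilon_0=0$.

By (8), $\operatorname{err}_T(h_T)\asymp\omega k^{8p}$. Since $\kappa\le1$,
$$\Delta_t^p=\sum_im_iv_i^p\le C\omega\big(A^{8p}+k^{(1-\kappa)p}k^{6p}\big)\le C\omega k^{8p}\,k^{-(1+\kappa)p}.$$
Hence $\operatorname{err}_T(h_T)\ge c\,(T^{1+\kappa}\Delta_t)^p$.

**Part (c).** Let $k$ be the least admissible integer with $k^{1+\kappa}\ge C_1/\Delta$, so that $k\le C\Delta^{-\beta}$. Take $I=[-2k,T+N]$, $v_i=\Delta$ and $m_i=\omega e^{i/k}$. Lemma 4 applies with $z=k$ and $C_0=e^2$. By (8), $\varepsilon_0\le Ck\omega$ and $\operatorname{err}_T(h_T)\asymp k\omega e^{T/k}$. Hence $\operatorname{err}_T(h_T)\ge c\,\varepsilon_0\exp(cT\Delta^\beta)$.

**Choice of $\omega$.** In all three parts, the final error is at least a constant fraction of $\sum_im_i$. Increase $\omega$ until this sum reaches $1/2$ or the stated budget for $\varepsilon_0$ or $\Delta_t$ is reached. In the first case the error is at least $c$. In the second case the inequalities above give the claimed bound. ∎

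### A.7 Proof of Proposition 3 (Linear Models)

Take the masses of Theorem 2(c) for the speed $v=\Delta/3$. Define vectors in $\mathbb R^I$ by $u_i^\tau=\psi(i-\tau)$ and $f_i^t=m_i\chi(i-t)$, and let $P_t=\theta^{q-1}S_t$.

The vectors $u^\tau-u^t$ and $-u^t$ are nonincreasing on the front and nonnegative to its left. So (9) and (10) give
$$\langle f^t,u^\tau-u^t\rangle\le P_tv|t-\tau|,\qquad -\langle f^t,u^t\rangle\le|F_t|-\tfrac34P_t<0 .$$
Also $G_t:=-\sum_if_i^t\ge P_t-|F_t|\ge P_t/2$. Put $a^t=-f^t/G_t$ and $c_t=1-v-\langle a^t,u^t\rangle$. Then
$$\sum_ia_i^t=1,\qquad c_t>0,\qquad\langle a^t,u^\tau-u^t\rangle\ge-2v|t-\tau|. \tag{12}$$

**The domains.** Let $\eta>0$ be small, and let $\mathbf e_i$ be the standard basis of $\mathbb R^I$. Domain $\tau$ lives in $\mathbb R\times\mathbb R^I$ and consists of:

- a positive cell of mass $m_i$ at $(0,\mathbf e_i/\eta)$, for each $i\in I$;
- a positive auxiliary point of mass $G_t/v^{q-1}$ at $(c_t+3v|t-\tau|,\;a^t/\eta)$, for each $1\le t\le T$;
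- a negative point at $-(2,\mathbf e_0/\eta)$, carrying the remaining mass, which is positive for small $\omega$.

Each point moves at most $3v=\Delta$ per step. The vector $(0,2\eta\mathbf 1)$ lies in the unit ball for small $\eta$ and has margin exactly 2 everywhere. So Assumption 2 holds with $M=2$ and $\alpha=0$.

**The iterates.** Let $w^\tau=(1,\eta u^\tau)$. Its scores do not depend on $\eta$, and it gives cell $i$ the score $u_i^\tau$. By (12), in domain $\tau$ it gives auxiliary point $\tau$ the score $1-v$. It has margin at least 1 on the other auxiliary points and on the negative point. Start from $w^0/\|w^0\|$, whose source loss is at most $Ck\omega$ for small $\eta$.

We show by induction that the only wrong pseudo-labels in domain $t$ are those of the cells $i<t$. This holds for $t=1$. Suppose it holds for $t$. Then
$$\nabla Q_t(w^t)=-q\big[(0,f^t/\eta)+G_t(c_t,a^t/\eta)\big]=-q\,(G_tc_t,\,0).$$
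So $w^t$ minimizes $Q_t$ over the half-space of vectors with first coordinate at most 1. This half-space contains the unit ball.

Let $w$ be any minimizer over the ball. As $\eta\to0$,
$$Q_t(w)\le Q_t(w^t/\|w^t\|)=Q_t(w^t)+o(1).$$
Let $r$ and $r^t$ be the margin deficits of $w$ and $w^t$ with respect to the pseudo-labels. The midpoint of $w$ and $w^t$ lies in the half-space, so
$$\mathbb EJ(r,r^t)\le Q_t(w)-Q_t(w^t)=o(1).$$
By Lemma 2, $r\to r^t$ at each of the finitely many atoms, uniformly over minimizers $w$.

For small $\eta$, then, $w$ has the sign of $u_i^t$ on every cell and classifies the negative point correctly. On every auxiliary point its score is at least $1-v-o(1)>3v$. These signs survive the next shift, which completes the induction. Since there are finitely many steps, one small $\eta$ serves for all of them.

The target error is $\sum_{i\le T}m_i\asymp k\omega e^{T/k}$, with $k\le C\Delta^{-\beta}$. Taking $\omega=\varepsilon/(Ck)$ proves the claim. ∎
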